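# Aubin Property, Strong Regularity and the Solution Path of the Karush-Kuhn-Tucker System for Multistage Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Karush-Kuhn-Tucker (KKT) system of a multistage stochastic program with smooth, possibly nonconvex data, bounded random parameters, and inequality, second-order cone or semidefinite constraints. Decisions, multipliers and canonical perturbations lie in $L^\infty$. We prove that, at any KKT point, the Aubin property is equivalent to strong regularity, and that both are equivalent to an order relation between two linear sensitivity operators. This extends the Dontchev–Rockafellar theorem for KKT systems to infinitely many variables and constraints, without compactness or monotonicity. For a KKT policy that is continuous in the scenario, we then characterize the existence of a locally unique Lipschitz solution path when both the canonical parameters and the probability measure vary, the latter in a neighborhood for the nested distance of order $\infty$. If the reference measure has atomless conditional distributions, the Aubin property at that single measure is necessary and sufficient.

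**Keywords** Multistage stochastic programming; Aubin property; strong regularity; nested distance; symmetric cone

**MR(2020) Subject Classification** 90C31; 90C15; 49J53

## 1. Introduction

Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space with $\sigma$-fields $\mathcal F_1\subset\dots\subset\mathcal F_T\subset\mathcal F$, let $\mathbb E_t:=\mathbb E[\,\cdot\,|\mathcal F_t]$, and let $\xi$ be a bounded random vector. We are concerned with the multistage stochastic program

$$\begin{aligned}\min_{x=(x_1,\dots,x_T)}\quad&\mathbb E F(x,\xi)\\ \text{s.t.}\quad&\mathbb E_tG_t(x,\xi)\in-K_t\ \text{ a.s.},\quad x_t\in L^\infty(\mathcal F_t;\Re^{n_t}),\quad t=1,\dots,T.\end{aligned}\tag{1.1}$$

Each $K_t$ is the symmetric cone of a Euclidean Jordan algebra $\mathbb J_t$, equipped with the trace inner product. The main case is $K_t=\Re^{p_t}_+$. Second-order cones, semidefinite cones and their products are also covered. If $G_t(x,\xi)$ is $\mathcal F_t$-measurable, the constraint is an ordinary almost sure constraint.

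Put $w_t=(x_t,\lambda_t)$, $C_t:=\Re^{n_t}\times K_t$ and

$$\ell(w,\xi):=F(x,\xi)+\sum_t\langle\lambda_t,G_t(x,\xi)\rangle,\qquad H_t(w,\xi):=-\mathbb E_t\nabla_{w_t}\ell(w,\xi).$$

Let $\mathcal X^q:=\prod_tL^q(\mathcal F_t;\Re^{n_t}\times\mathbb J_t)$. The KKT mapping of (1.1) is

$$S(\eta):=\{w\in\mathcal X^\infty:\ \eta_t\in H_t(w,\xi)+N_{C_t}(w_t)\ \text{ a.s. for all }t\},\qquad \eta\in\mathcal X^\infty,\tag{1.2}$$

where $N_{C_t}$ is the normal cone. The canonical parameter $\eta$ adds a linear term to the cost and shifts the constraints.

Let $\overline w\in S(0)$. The mapping $S$ has the *Aubin property* at $(0,\overline w)$ if there is $\kappa$ such that $\operatorname{dist}_\infty(w,S(\eta'))\le\kappa\|\eta-\eta'\|_\infty$ for all $\eta,\eta'$ near $0$ and all $w\in S(\eta)$ near $\overline w$. The KKT system is *strongly regular* at $\overline w$ if $S$ has a single-valued Lipschitz localization around $(0,\overline w)$. Whether the first property implies the second is a basic question of stability analysis. The main known results are the following.

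- For nonlinear programs, Robinson [1] derived strong regularity from the linear independence constraint qualification (LICQ) and the strong second-order sufficient condition. Kojima [2] gave stability criteria for general stationary points.
- Dontchev and Rockafellar [3] proved that the two properties coincide for variational inequalities over polyhedra in $\Re^n$.
- At local minimizers, the equivalence was obtained in [4] for second-order cone programs and in [5] for semidefinite programs. Ma and Sun [6] proved it for $C^2$-cone reducible sets, and for the corresponding KKT systems without local optimality. See [7] for composite problems. These results are finite dimensional.
- In infinite dimensions, the monotone case follows from Kenderov's theorem [8]. Dontchev and Malanowski [9] characterized Lipschitz stability in optimal control, with local uniqueness included in the property being characterized.

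For stochastic programs, stability of optimal values and solution sets is surveyed in [10], and Pflug and Pichler [11] introduced the nested distance for multistage models. Perturbation results for two-stage generalized equations, such as [12], take regularity of the second stage as a hypothesis.

Zhang, Gao and Guo [13] treated (1.1) with $T=1$, $\mathcal F_1$ trivial and $K_1=\Re^p_+$. Under Robinson's conditions they constructed a path of KKT pairs indexed by the probability measure, and they proposed the study of the Aubin property. Their KKT system is finite dimensional. Once recourse decisions and a continuous distribution are present, (1.2) contains a continuum of complementarity conditions. Determinants and Brouwer degree are then unavailable, and the linearized system need not be a compact perturbation of a pointwise operator.

We prove two theorems under the smoothness Assumption 3.1.

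Theorem 3.4 shows that the Aubin property and strong regularity of (1.2) are equivalent at every $\overline w\in S(0)$, and it gives a criterion for both. No convexity, local optimality or constraint qualification is assumed. To our knowledge, the equivalence is new already for two-stage programs with inequality constraints. As in the finite dimensional theory [3, 14], the proof passes between adjacent linear pieces of the system. The new step is to switch infinitely many constraints by exhaustion, using sets on which a Schur complement is almost a scalar.

Theorem 4.1 concerns a continuous KKT policy and perturbations of both the measure and $\eta$. It shows that a locally unique Lipschitz solution path exists if and only if every tail system, obtained by freezing the first few stages, has the Aubin property at the reference measure. When the conditional distributions are atomless, only the full system needs to be checked. The parameter $\eta$ cannot be omitted from such statements. For $F\equiv0$ and no constraints, the KKT set does not depend on the measure and has no isolated point.

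Section 2 collects auxiliary results. Section 3 treats a fixed probability space, Section 4 treats perturbations of the measure, and Section 5 concludes.

We write $\|u\|_q^q=\sum_t\mathbb E|u_t|^q$, $\|u\|_\infty=\max_t\operatorname{ess\,sup}|u_t|$ and $\langle u,v\rangle=\sum_t\mathbb E\langle u_t,v_t\rangle$. Operator norms carry the same subscripts, and $\mathbf B(z,\rho)$ is a closed ball of $\mathcal X^\infty$. A *matrix field* $\Theta$ is an operator $(\Theta u)_t=\Theta_tu_t$, where the $\Theta_t$ are bounded, symmetric and $\mathcal F_t$-measurable. The symbol $\preceq$ is the order of quadratic forms, and $a_+=\max\{a,0\}$.

## 2. Auxiliary results

We first recall facts about a symmetric cone $K$ from [15, 16]. Every $y$ has a spectral decomposition $y=\sum_i\mu_ie_i$, which can be chosen Borel measurable in $y$. The Jordan frame $(e_i)$ determines mutually orthogonal Peirce projections $\mathsf P_{ij}$, $i\le j$. They sum to the identity, and $\mathsf P_{ii}=e_i\otimes e_i$. The projection onto $K$ is $\Pi_K(y)=\sum_i(\mu_i)_+e_i$. Define

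$$\Theta(y):=\sum_{i\le j}\theta(\mu_i,\mu_j)\mathsf P_{ij},\qquad\theta(a,b):=\int_0^1 1_{\{sa+(1-s)b>0\}}\,\mathrm ds.\tag{2.1}$$

The function $\theta$ is nondecreasing and lower semicontinuous. Away from the origin it equals $(a_++b_+)/(|a|+|b|)$. If $y$ is nonsingular, meaning that no $\mu_i$ vanishes, then $\Pi_K$ is smooth near $y$ and $\Pi_K'(y)=\Theta(y)$. In general $\Theta(y)=\lim_{s\downarrow0}\Pi_K'(y-s\sum_ie_i)$, so $\Theta(y)$ does not depend on the frame.

Suppose that all eigenvalues of $y$ have modulus at least $\tau>0$, except possibly one eigenvalue $\mu_i=0$. Then

$$\Pi_K(y+h)=\Pi_K(y)+\Theta(y)h+1_{\{\mu_i=0\}}\langle e_i,h\rangle_+e_i+O(|h|^2),\tag{2.2}$$

uniformly for bounded $y$ and fixed $\tau$. Indeed, a simple eigenvalue $\mu_i$ and its idempotent $e_i$ are smooth near $y$, with $\nabla\mu_i=e_i$, and $\Pi_K-(\mu_i)_+e_i$ is a smooth spectral function there.

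For $\varepsilon>0$, let $y^\downarrow_\varepsilon$ and $y^\uparrow_\varepsilon$ be obtained from $y$ by replacing every eigenvalue in $[-\varepsilon,\varepsilon]$ with $-\varepsilon$ and with $\varepsilon$, respectively. Then $\Theta(y^\downarrow_\varepsilon)\preceq\Theta(y^\uparrow_\varepsilon)$, and this order interval shrinks as $\varepsilon$ decreases.

**Lemma 2.1** *Given $\varepsilon,\beta>0$ and a bounded set, there is $\delta>0$ such that*

$$\Theta(\overline y^\downarrow_\varepsilon)-\beta I\preceq\Theta(y)\preceq\Theta(\overline y^\uparrow_\varepsilon)+\beta I$$

*for all $\overline y$ in that set and all nonsingular $y$ with $|y-\overline y|\le\delta$.*

**Proof** Suppose the first inequality fails for sequences $\overline y^k,y^k$ with a common limit $y^*$. Pass to a subsequence along which all frames, modified eigenvalues and operators involved converge. Lower semicontinuity of $\theta$ gives $\lim\Theta(y^k)\succeq\Theta(y^*)$.

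The eigenvalues of $(\overline y^k)^\downarrow_\varepsilon$ have modulus at least $\varepsilon$ and do not exceed those of $\overline y^k$. Hence $\lim\Theta((\overline y^k)^\downarrow_\varepsilon)\preceq\Theta(y^*)$, a contradiction. The second inequality follows from the first, because $\Theta(-y)=I-\Theta(y)$ for nonsingular $y$. □

For $z_t=(x_t,y_t)$, we call the eigenvalues of $y_t$ the eigenvalues of $z_t$. We put $\Pi z_t=(x_t,\Pi_{K_t}y_t)$ and $\Theta(z_t)=\operatorname{diag}(I,\Theta(y_t))$. These operations are applied pointwise to $z\in\mathcal X^\infty$.

Next let $B$ and $\Theta$ be bounded self-adjoint operators on a Hilbert space. Define

$$L(\Theta):=I-B\Theta,\qquad V(\Theta):=\Theta L(\Theta)^{-1}\quad\text{when the inverse exists.}$$

Since $\Theta L(\Theta)$ is self-adjoint, so is $V(\Theta)$. We write $\Theta_0\lhd\Theta_1$ if $\Theta_0\preceq\Theta_1$, both $L(\Theta_i)$ are invertible, and $V(\Theta_0)\preceq V(\Theta_1)$. This relation is transitive. The next lemma is a form of the known connection between inertia and the order-reversing property of the inverse [17].

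**Lemma 2.2** *(i) If $L(\Theta)$ is bounded below, it is invertible.*

*(ii) Let $D:=\Theta_1-\Theta_0\succeq0$, and let $L_i:=L(\Theta_i)$ be invertible for $i=0,1$. Then $Y:=I-D^{1/2}L_0^{-1}BD^{1/2}$ is self-adjoint and*

$$Y^{-1}=I+D^{1/2}L_1^{-1}BD^{1/2},\qquad V(\Theta_1)-V(\Theta_0)=(L_0^*)^{-1}DL_1^{-1}.\tag{2.3}$$

*Moreover, the following are equivalent:*

- *(a) $\Theta_0\lhd\Theta_1$;*
- *(b) $Y\succeq0$;*
- *(c) the operators $L(\Theta)$, $\Theta_0\preceq\Theta\preceq\Theta_1$, have uniformly bounded inverses;*
- *(d) $L(\Theta_0+sD)$ is invertible for every $s\in[0,1]$.*

*(iii) If $s\mapsto\Theta_s$ is nondecreasing and norm continuous on $[0,1]$ and every $L(\Theta_s)$ is invertible, then $\Theta_0\lhd\Theta_1$.*

**Proof** (i) If $L(\Theta)^*v=0$, then $L(\Theta)Bv=BL(\Theta)^*v=0$. Thus $Bv=0$ and $v=\Theta Bv=0$. The range of $L(\Theta)$ is therefore dense, and it is closed.

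(ii) The operator $R:=L_0^{-1}B$ is self-adjoint because $BL_0^*=L_0B$. The formulas (2.3) follow from $L_1=L_0(I-RD)$ and $L_0^*\Theta_1-\Theta_0L_1=D$. Since $YD^{1/2}=D^{1/2}(I-RD)$, we also have

$$V(\Theta_1)-V(\Theta_0)=(L_0^*)^{-1}D^{1/2}Y^{-1}D^{1/2}L_0^{-1}.$$

As $Y$ is the identity on $\ker D$, (a) and (b) are equivalent.

Under (b), invertibility gives $Y\succeq\gamma I$ for some $\gamma\in(0,1]$. If $0\preceq D_1\preceq D$, then $D_1^{1/2}=D^{1/2}X$ for a contraction $X$. Hence $Y_1:=I-D_1^{1/2}RD_1^{1/2}\succeq\gamma I$. The identity $(I-RD_1)^{-1}=I+RD_1^{1/2}Y_1^{-1}D_1^{1/2}$ now gives (c), and (c) implies (d).

Under (d), the operator $I-sD^{1/2}RD^{1/2}$ is invertible for all $s\in[0,1]$. Thus the spectrum of $D^{1/2}RD^{1/2}$ misses $[1,\infty)$, which gives (b).

(iii) On a sufficiently fine partition of $[0,1]$, consecutive operators satisfy (d) by the Neumann series. Use transitivity. □

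Call a bounded operator $B$ on $\mathcal X^\infty$ *symmetric* if $\langle Bu,v\rangle=\langle u,Bv\rangle$ for all $u,v\in\mathcal X^\infty$. By duality for $q=1$, and then by interpolation, it extends to every $\mathcal X^q$ with

$$\|B\|_q\le\|B\|_\infty.\tag{2.4}$$

**Lemma 2.3** *Let $B$ be symmetric and let $\Theta$ be a matrix field with $0\preceq\Theta\preceq I$. If $L=L(\Theta)$ maps $\mathcal X^\infty$ onto itself, then $L$ is invertible on every $\mathcal X^q$, and $\|L^{-1}\|_q\le1+\|B\|_\infty\|L^{-1}\|_\infty$.*

**Proof** Let $u\in\mathcal X^\infty$ satisfy $Lu=0$, and choose $v$ with $Lv=\Theta u$. Then

$$\|\Theta u\|_2^2=\langle u,\Theta Lv\rangle=\langle\Theta Lu,v\rangle=0,$$

so $u=B\Theta u=0$. Thus $L$ is invertible on $\mathcal X^\infty$. The operator $V(\Theta)$ is symmetric and $L^{-1}=I+BV(\Theta)$. Apply (2.4) and density. □

The next lemma replaces the choice of a single coordinate in finite dimensions. It is related to the diagonal of a regular operator [18], and we give a direct proof.

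**Lemma 2.4** *Let $W$ be a set of positive finite measure, $R$ a bounded operator on $L^\infty(W)$, and $\beta>0$. There are $d\in\Re$ and a set $Z\subset W$ of positive measure such that $\|1_Z(R-dI)1_Z\|_\infty\le\beta$.*

**Proof** Every bounded operator on $L^\infty$ is order bounded. By the Riesz–Kantorovich theorem [19], it is a difference of two operators that preserve nonnegative functions. The conclusion passes to subsets of $Z$, so the two operators can be treated successively. We may thus assume that $R$ preserves nonnegative functions.

Let $d$ be the infimum of $\operatorname{ess\,sup}_ZR1_Z$ over all $Z\subset W$ of positive measure. For every measurable $E\subset W$ we have $R1_E\ge d$ on $E$. Otherwise $R1_{E'}\le R1_E\le d-\gamma$ on some $E'\subset E$ of positive measure, with $\gamma>0$, contrary to the definition of $d$.

Hence $(R-dI)1_E\ge0$ for all $E$, and $R-dI$ preserves nonnegative functions. Consequently

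$$\|1_Z(R-dI)1_Z\|_\infty=\operatorname{ess\,sup}_ZR1_Z-d,$$

which is at most $\beta$ for a suitable $Z$. □

The last lemma uses the nesting of the $\sigma$-fields.

**Lemma 2.5** *Let $(Lu)_t=\mathbb E_t\sum_sA_{ts}u_s$ with bounded random matrices $A_{ts}$, and suppose that $\|u\|_2\le c\|Lu\|_2$ on $\mathcal X^2$. Then $\|u\|_\infty\le C\|Lu\|_\infty$ for all $u\in\mathcal X^2$ with $Lu\in\mathcal X^\infty$. The constant $C$ depends only on $c$, $T$ and the bound on the matrices.*

**Proof** Let $\eta=Lu$ and $|u|^2=\sum_s|u_s|^2$. With $\mathcal F_0$ trivial, put $b_t:=\|\mathbb E_t|u|^2\|_\infty^{1/2}$. Then $b_0\le c\sqrt T\|\eta\|_\infty$.

Suppose that $b_{t-1}<\infty$, and note that $|u_s|\le b_{t-1}$ for $s<t$. For $E\in\mathcal F_t$, let $u^E:=(0,\dots,0,1_Eu_t,\dots,1_Eu_T)$. For $s\ge t$,

$$(Lu^E)_s=1_E\Big(\eta_s-\mathbb E_s\sum_{r<t}A_{sr}u_r\Big).$$

For $s<t$, the conditional Cauchy–Schwarz inequality gives

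$$|(Lu^E)_s|\le C\,\mathbb E_s\mathbb E_{t-1}[1_E|u|]\le Cb_{t-1}\,\mathbb E_s\big[\mathbb P(E|\mathcal F_{t-1})^{1/2}\big].$$

Thus $\|u^E\|_2\le c\|Lu^E\|_2\le C\,\mathbb P(E)^{1/2}(\|\eta\|_\infty+b_{t-1})$. Since $E\in\mathcal F_t$ is arbitrary, $b_t\le C(\|\eta\|_\infty+b_{t-1})$. Finally, $\|u\|_\infty\le b_T$. □

## 3. The Aubin property and strong regularity of the KKT system

The following assumption is in force from now on.

**Assumption 3.1** *The functions $F$ and $G_t$ are twice differentiable in $x$. These functions and their first and second derivatives in $x$ are locally Lipschitz in $(x,\xi)$.*

Then $H(\cdot,\xi)$ is continuously differentiable on $\mathcal X^\infty$. Its derivative

$$(H'(w,\xi)u)_t=-\mathbb E_t\sum_s\nabla^2_{w_tw_s}\ell(w,\xi)u_s$$

is symmetric. We use the normal map [14]

$$\Phi(z,\xi):=H(\Pi z,\xi)+z-\Pi z.$$

The formulas $w=\Pi z$ and $z=w+\eta-H(w,\xi)$ give a correspondence between the solutions of $\Phi(z,\xi)=\eta$ and the elements of $S(\eta)$. It is locally Lipschitz in both directions.

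Fix $\overline w\in S(0)$ and put

$$\overline z:=\overline w-H(\overline w,\xi),\quad M:=H'(\overline w,\xi),\quad B:=I-M,\quad\Theta^\downarrow_\varepsilon:=\Theta(\overline z^\downarrow_\varepsilon),\quad\Theta^\uparrow_\varepsilon:=\Theta(\overline z^\uparrow_\varepsilon).$$

The mapping $S$ has the Aubin property, or a single-valued Lipschitz localization, exactly when $\Phi(\cdot,\xi)^{-1}$ has the same property at $(0,\overline z)$. The symbols $L$, $V$ and $\lhd$ refer to this $B$ on $\mathcal X^2$.

For inequality constraints, $V(\Theta^\uparrow_\varepsilon)$ is the solution operator of the linearized KKT system in which all constraints within $\varepsilon$ of being active are imposed as equalities. For $V(\Theta^\downarrow_\varepsilon)$, only those with multiplier greater than $\varepsilon$ are imposed.

We use the Lyusternik–Graves theorem [20, Section 5E] in the following form. Let $f$ be a continuous map between Banach spaces whose inverse has the Aubin property at $(f(z),z)$ with constant $\kappa$. If $g$ is Lipschitz near $z$ with constant less than $1/\kappa$, then $(f+g)^{-1}$ has the Aubin property at $(f(z)+g(z),z)$.

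For $z^0\in\mathcal X^\infty$ and $\rho>0$, let $\mathcal A(z^0,\rho,\xi)$ be the set of operators $I-\Theta+M'\Theta$ such that:

- $\Theta$ is a matrix field, and $\Theta_t(\omega)$ lies a.s. in the closed convex hull of $\{\Theta(v): v\text{ nonsingular},\ |v-z^0_t(\omega)|\le2\rho\}$;
- $M'$ is the average of $H'(\cdot,\xi)$ over a segment in $\mathbf B(\Pi z^0,2\rho)$.

**Proposition 3.2** *Suppose that $\|u\|_2\le c\|Lu\|_2$ for all $L\in\mathcal A(z^0,\rho,\xi)$ and $u\in\mathcal X^2$. Then*

$$\|z-z'\|_q\le C\|\Phi(z,\xi)-\Phi(z',\xi)\|_q\qquad\text{for } z,z'\in\mathbf B(z^0,\rho),\ 1\le q\le\infty.\tag{3.1}$$

*Moreover, $\Phi(z,\xi)=\eta$ has a solution in $\mathbf B(z^0,\rho)$ whenever $\|\eta-\Phi(z^0,\xi)\|_\infty<\rho/C$. The constant $C$ depends only on $c$, $T$ and a bound for $\nabla^2_{ww}\ell$ at the points involved.*

**Proof** Apply Lemmas 2.2(i), 2.5 and 2.3, in that order, with $I-M'$ in place of $B$. They show that all $L\in\mathcal A(z^0,\rho,\xi)$ are invertible on every $\mathcal X^q$, with a common bound $C$ for the inverses.

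Let $\Pi^k$ be the convolution of the finite dimensional projections with a mollifier of radius $1/k<\rho$. Define $\Phi^k$ like $\Phi(\cdot,\xi)$, with $\Pi^k$ in place of $\Pi$. Then $\Phi^k$ is continuously differentiable on $\mathcal X^\infty$ and converges to $\Phi(\cdot,\xi)$ uniformly on $\mathbf B(z^0,\rho)$. For $z,z'$ in that ball,

$$\Phi^k(z)-\Phi^k(z')=(I-\Theta+M'\Theta)(z-z'),\tag{3.2}$$

where $\Theta$ is the average of $(\Pi^k)'$ over $[z',z]$ and $M'$ is the average of $H'$ over $[\Pi^kz',\Pi^kz]$. Singular points form a Lebesgue null set, so this operator lies in $\mathcal A(z^0,\rho,\xi)$. Letting $k\to\infty$ gives (3.1).

The derivatives of $\Phi^k$ on the ball also lie in $\mathcal A(z^0,\rho,\xi)$. For large $k$, the inverse function theorem lifts the segment from $\Phi^k(z^0)$ to $\eta$ to a curve starting at $z^0$. Its speed is at most $C\|\eta-\Phi^k(z^0)\|_\infty<\rho$, so it stays in the ball and continues to the end of the segment. We obtain $z^k$ with $\Phi^k(z^k)=\eta$. By (3.1), $(z^k)$ is a Cauchy sequence in $\mathcal X^\infty$, and its limit is the required solution. □

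The next proposition is the central step.

**Proposition 3.3** *If $S$ has the Aubin property at $(0,\overline w)$, then $\Theta^\downarrow_\varepsilon\lhd\Theta^\uparrow_\varepsilon$ for all small $\varepsilon>0$.*

**Proof** Let $\Psi(z):=z-B\Pi z$. The difference $\Phi(\cdot,\xi)-\Psi$ has arbitrarily small Lipschitz constant near $\overline z$, so $\Psi^{-1}$ has the Aubin property. Hence there are $\kappa$ and a neighborhood of $\overline z$ with the following property. For every $z$ in it, every $\eta\in\mathcal X^\infty$ and all small $s>0$, there is $u$ with

$$\Psi(z+su)=\Psi(z)+s\eta,\qquad\|u\|_\infty\le\kappa\|\eta\|_\infty.\tag{3.3}$$

Fix measurable spectral decompositions of the $\overline z_t$. Call $z$ *admissible* if it is obtained from $\overline z$ by replacing the eigenvalues in $[-\varepsilon,\varepsilon]$ with other $\mathcal F_t$-measurable values in that interval, keeping the frames. For small $\varepsilon$, all admissible points lie in the neighborhood above.

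*Step 1: nonsingular points.* Let $z$ be admissible, with eigenvalues bounded away from zero. By (2.2) and (3.3), the equation $L(\Theta(z))u=\eta$ can be solved up to an arbitrarily small residual with $\|u\|_\infty\le\kappa\|\eta\|_\infty$. Successive correction of the residuals shows that $L(\Theta(z))$ maps $\mathcal X^\infty$ onto itself. By Lemma 2.3 it is invertible, and

$$\|L(\Theta(z))^{-1}\|_\infty\le\kappa,\qquad\|L(\Theta(z))^{-1}\|_2\le\kappa_1:=1+\kappa\|B\|_\infty.\tag{3.4}$$

Invertibility and these bounds persist for uniform limits of such fields $\Theta(z)$.

*Step 2: reduction to one crossing.* We pass from $\overline z^\downarrow_\varepsilon$ to $\overline z^\uparrow_\varepsilon$ in finitely many moves, one for each stage $t$ and eigenvalue index $i$. Let $W\in\mathcal F_t$ be the set where the $i$-th eigenvalue of $\overline z_t$ lies in $[-\varepsilon,\varepsilon]$. The move raises this eigenvalue on $W$ from $-\varepsilon$ to $\varepsilon$. During the move, all other eigenvalues have modulus at least $\varepsilon$.

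Let $\Theta_s$ be the field (2.1) when the moving eigenvalue equals $s$. It is nondecreasing in $s$ and norm continuous on $[-\varepsilon,0]$ and on $(0,\varepsilon]$. Its right limit at $0$ is $\Theta_0+1_W\,e\otimes e$, where $e$ denotes the idempotent $e_i$ placed in the multiplier component of stage $t$. For $E\in\mathcal F_t$ with $E\subset W$, put

$$\Theta_E:=\Theta_0+1_E\,e\otimes e,\qquad L_E:=L(\Theta_E).$$

Give the moving eigenvalue the value $\tau$ on $E$ and $-\tau$ on $W\setminus E$, and let $\tau\downarrow0$. The resulting fields converge uniformly to $\Theta_E$, so every $L_E$ satisfies (3.4).

By Lemma 2.2(iii), $\Theta_{-\varepsilon}\lhd\Theta_0$ and $\Theta_W\lhd\Theta_\varepsilon$. By transitivity, it remains to prove $\Theta_0\lhd\Theta_W$.

*Step 3: a maximal set.* Call $E$ *good* if $\Theta_0\lhd\Theta_E$. The empty set is good. If good sets $E_k$ increase to $E$, then (2.3) gives

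$$V(\Theta_E)-V(\Theta_{E_k})=(L_{E_k}^*)^{-1}\,(1_{E\setminus E_k}\,e\otimes e)\,L_E^{-1}.$$

By (3.4) and dominated convergence, this tends to zero strongly on $\mathcal X^2$. Thus $E$ is good.

Choose good sets $E_{k+1}\supset E_k$ whose measures are within $2^{-k}$ of the supremum over all good supersets of $E_k$. Their union $E$ is a good set that is maximal up to null sets. We suppose that $\mathbb P(W\setminus E)>0$ and derive a contradiction.

Define a symmetric operator on the bounded scalar $\mathcal F_t$-measurable functions on $W\setminus E$ by

$$(Ra)(\omega):=\big\langle e(\omega),(L_E^{-1}B(ae))_t(\omega)\big\rangle.$$

Apply Lemma 2.4 with $\beta=1/(3\kappa_1)$. We obtain $d\in\Re$ and $Z\subset W\setminus E$ of positive measure such that the operator $Y_Z:=I-1_ZR1_Z$ on $L^\infty(Z)$ satisfies

$$\|Y_Z-(1-d)I\|_\infty\le\beta.\tag{3.5}$$

Consider Lemma 2.2(ii) for the pair $\Theta_E\preceq\Theta_{E\cup Z}$. Here $D=1_Z\,e\otimes e$ is an orthogonal projection. The operator $Y$ acts as $Y_Z$ on the range of $D$ and as the identity on its kernel. By (2.3) and (3.4), $\|Y_Z^{-1}\|_\infty\le\kappa_1$. Together with (3.5), this gives $|1-d|\ge2\beta$.

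If $1-d\ge2\beta$, then $Y\succeq0$ by (2.4) and (3.5). Hence $\Theta_E\lhd\Theta_{E\cup Z}$, which contradicts maximality. Therefore $1-d\le-2\beta$.

*Step 4: the negative sign is impossible.* Give the moving eigenvalue the value $\tau$ on $E$, $0$ on $Z$, and $-\tau$ on the rest of $W$. At this admissible point apply (3.3) with $\eta=L_E(1_Ze)$, and expand by (2.2). Take $\tau$ small, and then $s$ small. The bound on $u$ in (3.3) is independent of $\tau$ and $s$, so we obtain $u$ for which

$$\|L_Eu-B(a_+e)-L_E(1_Ze)\|_\infty\le\frac1{2\kappa},\qquad a(\omega):=1_Z(\omega)\langle e(\omega),u_t(\omega)\rangle.$$

Apply $L_E^{-1}$ and take the component along $e$ on $Z$. This gives $a-Ra_+\ge1/2$ on $Z$. Since $a_+\ge a$, it follows that $Y_Za_+\ge1/2$ a.s. on $Z$.

On the other hand, (3.5) gives $Y_Za_+\le-2\beta a_++\beta\|a_+\|_\infty$. The right side is nonpositive on the subset of $Z$ where $a_+\ge\|a_+\|_\infty/2$, and this subset has positive measure. This contradiction shows that $W$ is good. □

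We can now prove the first main result.

**Theorem 3.4** *Let Assumption 3.1 hold and let $\overline w\in S(0)$. The following are equivalent.*

*(i) $S$ has the Aubin property at $(0,\overline w)$.*

*(ii) The KKT system is strongly regular at $\overline w$.*

*(iii) For some $\varepsilon>0$, the operators $L(\Theta^\downarrow_\varepsilon)$ and $L(\Theta^\uparrow_\varepsilon)$ are invertible on $\mathcal X^2$ and $V(\Theta^\downarrow_\varepsilon)\preceq V(\Theta^\uparrow_\varepsilon)$.*

*In this case, on an $\mathcal X^\infty$-neighborhood of $0$, the localization of $S$ is Lipschitz for every norm $\|\cdot\|_q$, with a constant independent of $q\in[1,\infty]$.*

**Proof** Clearly (ii) implies (i), and (i) implies (iii) by Proposition 3.3.

Assume (iii). By Lemma 2.2(iii), for small $\beta>0$,

$$\Theta^\downarrow_\varepsilon-\beta I\ \lhd\ \Theta^\downarrow_\varepsilon\ \lhd\ \Theta^\uparrow_\varepsilon\ \lhd\ \Theta^\uparrow_\varepsilon+\beta I.$$

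By Lemma 2.2(ii), the operators $L(\Theta)$ have uniformly bounded inverses on $\mathcal X^2$ for all $\Theta$ between the two outer fields. By Lemma 2.1, this covers all fields $\Theta$ occurring in $\mathcal A(\overline z,\rho,\xi')$ when $\rho$ is small. By Assumption 3.1, the corresponding operators $M'$ satisfy $\|M'-M\|_2=O(\rho+\|\xi'-\xi\|_\infty)$. Hence there are $\rho_0,c>0$ such that

$$\|u\|_2\le c\|Lu\|_2\quad\text{for all }u\in\mathcal X^2,\ L\in\mathcal A(\overline z,\rho_0,\xi'),\ \|\xi'-\xi\|_\infty\le\rho_0.\tag{3.6}$$

Proposition 3.2 with $\xi'=\xi$ gives (ii) and the last assertion. □

By Lemma 2.2, condition (iii) passes to smaller $\varepsilon$. It is equivalent to a uniform lower bound in $\mathcal X^2$ for the operators $L(\Theta)$, where $\Theta$ ranges over the segment from $\Theta^\downarrow_\varepsilon$ to $\Theta^\uparrow_\varepsilon$. We call this the *segment condition*.

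**Remark 3.5** The equivalence of (i) and (ii) holds for arbitrary $\sigma$-fields $\mathcal F_t$, nested or not, and for any continuously differentiable $H$ on $\mathcal X^\infty$ with symmetric derivatives. Proposition 3.3 uses nothing more. The bound (3.6) for fixed $\xi$ then follows with the help of (2.4), and (3.2) shows that $\Phi$ is injective near $\overline z$. Together with (i), this gives (ii).

In this generality symmetry cannot be dropped, in contrast to [3]. The operator $(Hu)(\omega)=u(\omega/2)$ on $L^\infty(0,1)$ is surjective but not injective.

We now specialize to $K_t=\Re^{p_t}_+$. Write $M(h,\nu)=-(Ah+J^*\nu,\,Jh)$, where $A$ is the Hessian operator of the Lagrangian and $J$ is the derivative of the constraints. Define the sets of triples $(t,i,\omega)$

$$I^\uparrow_\varepsilon:=\{\mathbb E_tG_{ti}(\overline x,\xi)\ge-\varepsilon\},\qquad I^\downarrow_\varepsilon:=\{\overline\lambda_{ti}>\varepsilon\}.$$

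The multiplier blocks of $\Theta^\uparrow_\varepsilon$ and $\Theta^\downarrow_\varepsilon$ are the indicators of these sets. The conditions below are uniform versions of LICQ and of the strong second-order sufficient condition, of the kind used in optimal control [9].

**Corollary 3.6** *Let $K_t=\Re^{p_t}_+$ and $(\overline x,\overline\lambda)\in S(0)$, where $\overline x$ is a local minimizer of (1.1) in the $L^\infty$ norm. The properties in Theorem 3.4 hold if and only if, for some $\varepsilon,\gamma>0$,*

$$\begin{aligned}\|J^*\nu\|_2&\ge\gamma\|\nu\|_2&&\text{whenever }\nu=0\text{ outside }I^\uparrow_\varepsilon,\\ \langle h,Ah\rangle&\ge\gamma\|h\|_2^2&&\text{whenever }Jh=0\text{ on }I^\downarrow_\varepsilon.\end{aligned}\tag{3.7}$$

**Proof** Let $\Theta=\operatorname{diag}(I,\vartheta)$ lie on the segment. The equation $L(\Theta)(h,y)=(a,b)$ reads

$$Ah+J^*\nu=-a,\qquad Jh=(1-\vartheta)y-b,\qquad\nu=\vartheta y.\tag{3.8}$$

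Assume (3.7) and put $r=\|(a,b)\|_2$. Then $\|\nu\|_2\le C(\|h\|_2+r)$, and

$$\langle h,Ah\rangle\le-\langle a,h\rangle+\langle\nu,b\rangle\le Cr(\|h\|_2+r).$$

On $I^\downarrow_\varepsilon$ we have $Jh=-b$. By the first condition in (3.7), $h$ is therefore within $Cr$ of the subspace in the second condition. Hence $\|h\|_2\le Cr$, and $y=\nu+Jh+b$ satisfies a bound of the same form. This is the segment condition.

Conversely, assume (iii). Taking $h=0$ and $\Theta=\Theta^\uparrow_\varepsilon$ in (3.8) gives the first condition in (3.7).

By Lemma 2.5, $L(\Theta^\uparrow_\varepsilon)$ is invertible on $\mathcal X^\infty$. Thus $h\mapsto Jh|_{I^\uparrow_\varepsilon}$ is surjective between the spaces of bounded functions. By Lyusternik's theorem, each bounded $h$ in its kernel is tangent to a curve $\overline x+sh+o(s)$ along which the constraints in $I^\uparrow_\varepsilon$ keep their values. This curve is feasible for small $s$, and along it the objective differs from the expected Lagrangian by a constant. Local optimality gives $\langle h,Ah\rangle\ge0$.

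For $\eta=(a,0)$ and either endpoint $\Theta$ of the segment, (3.8) gives $\langle\eta,V(\Theta)\eta\rangle=\langle a,h\rangle=-\langle h,Ah\rangle$. Consequently

$$\langle\eta,V(\Theta^\downarrow_\varepsilon)\eta\rangle\le\langle\eta,V(\Theta^\uparrow_\varepsilon)\eta\rangle\le0,$$

first for bounded $a$ and then for all $a$ by density. Hence the operator $X:a\mapsto-h$ defined by (3.8) with $\Theta=\Theta^\downarrow_\varepsilon$ and $b=0$ is bounded, self-adjoint and positive semidefinite.

If $Jh=0$ on $I^\downarrow_\varepsilon$, then $(h,Jh)$ solves that system with $a=-Ah$. Thus $\|h\|_2^2=\|Xa\|_2^2\le\|X\|_2\langle a,Xa\rangle=\|X\|_2\langle h,Ah\rangle$. □

## 4. The solution path under perturbation of the probability measure

Let $\xi=(\xi_1,\dots,\xi_T)$ be the coordinate process on $\prod_t\Re^{d_t}$, where $d_t\ge1$, and let $\mathcal F_t=\sigma(\xi_{<t})$. In particular, the first-stage pair $w_1$ is deterministic. For a compactly supported probability measure $Q$, denote the mapping (1.2) by $S_Q$.

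A coupling $\pi$ of $Q$ and $Q'$ is *bicausal* if, for each $t$, the conditional law of $(\xi_t,\xi_t')$ given $(\xi_{<t},\xi'_{<t})$ has marginals $Q(\cdot|\xi_{<t})$ and $Q'(\cdot|\xi'_{<t})$. The nested distance [11] of order $q$ is

$$\mathbf d_q(Q,Q'):=\inf\{\|\xi-\xi'\|_{L^q(\pi)}:\pi\text{ bicausal}\}.$$

Put $\Gamma(P,\delta):=\{Q:\mathbf d_\infty(P,Q)<\delta\}$.

Fix a compactly supported $P$ and $\overline w\in S_P(0)$. We assume that each $\overline w_t$ is a continuous function on the support of $\xi_{<t}$, and we extend it to a bounded uniformly continuous function. The ball $\mathbf B(\overline w,\rho)$ then makes sense under every $Q$.

The *$t$-th tail system* consists of the relations (1.2) under $P$ for the stages $t,\dots,T$, with $w_{<t}$ fixed at $\overline w_{<t}$. It is again a system of the form (1.2), with random vector $(\xi,\overline w_{<t})$, so Theorem 3.4 applies to it. Its operators $L^{(t)}(\Theta)$ are the compressions of $L(\Theta)$ to the stages $t,\dots,T$.

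**Theorem 4.1** *Let Assumption 3.1 hold, let $P$ have compact support, and let $\overline w\in S_P(0)$ be continuous as above. The following are equivalent.*

*(i) There are $\kappa,\delta,\rho>0$ such that $\operatorname{dist}_\infty(w,S_Q(\eta'))\le\kappa\|\eta-\eta'\|_\infty$ for all $Q\in\Gamma(P,\delta)$, all $\eta,\eta'\in\mathbf B(0,\delta)$ and all $w\in S_Q(\eta)\cap\mathbf B(\overline w,\rho)$.*

*(ii) For $t=1,\dots,T$, the solution mapping of the $t$-th tail system has the Aubin property at $(0,\overline w_{\ge t})$.*

*(iii) There are $\delta,\rho,\widehat L>0$ such that $S_Q(\eta)\cap\mathbf B(\overline w,\rho)$ consists of one policy $w(Q,\eta)$ whenever $Q\in\Gamma(P,\delta)$ and $\|\eta\|_\infty\le\delta$. For any two such pairs, any bicausal coupling $\pi$ of $Q$ and $Q'$, and any $q\in[1,\infty]$,*

$$\|w(Q,\eta)(\xi)-w(Q',\eta')(\xi')\|_{L^q(\pi)}\le\widehat L\big(\|\xi-\xi'\|_{L^q(\pi)}+\|\eta(\xi)-\eta'(\xi')\|_{L^q(\pi)}\big).\tag{4.1}$$

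*In particular, (iii) gives $|w_1(Q,0)-w_1(Q',0)|\le\widehat L\,\mathbf d_1(Q,Q')$ on $\Gamma(P,\delta)$.*

*If $P(\mathrm d\xi_t|\xi_{<t})$ is a.s. atomless for each $t<T$, then (i)–(iii) are also equivalent to the Aubin property of $S_P$ at $(0,\overline w)$.*

**Proof** We work on the space $\Omega^*$ carrying $\xi\sim P$ and independent uniform variables $U_1,\dots,U_T$ on $[0,1]$, with $\mathcal F^*_t=\sigma(\xi_{<t},U_{<t})$. The policy $\overline w(\xi)$ is a KKT point there. Let $(*)$ be the statement that the properties in Theorem 3.4 hold on $\Omega^*$.

The diagonal coupling shows that (iii) implies (i). We prove that (i) implies $(*)$, that $(*)$ is equivalent to (ii), and that $(*)$ implies (iii).

*Step 1: (i) implies $(*)$.* Divide $\Re^{d_t}$ into half-open cubes of diameter $\gamma$. For each cube $\Delta$, choose a Borel isomorphism from $\Delta\times[0,1]$ to $\Delta$. These maps turn $(\xi_t,U_t)$ into a variable $\xi_t'$ with $|\xi'_t-\xi_t|\le\gamma$ and $\sigma(\xi'_{<t})=\mathcal F^*_t$.

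The law of $(\xi,\xi')$ is bicausal. For small $\gamma$, the law $Q$ of $\xi'$ therefore lies in $\Gamma(P,\delta)$, and $S_Q$ is identified with the KKT mapping on $\Omega^*$ for the data $\xi'$.

Both $\|\overline w(\xi)-\overline w(\xi')\|_\infty$ and $\|\Phi(\overline z,\xi')\|_\infty$ tend to zero with $\gamma$. By (i), $\Phi(\cdot,\xi')^{-1}$ has the Aubin property at $(\Phi(\overline z,\xi'),\overline z)$, with a constant independent of small $\gamma$. The difference $\Phi(\cdot,\xi)-\Phi(\cdot,\xi')$ has Lipschitz constant $O(\gamma)$ near $\overline z$. The Lyusternik–Graves theorem gives $(*)$.

*Step 2: $(*)$ is equivalent to (ii).* Let $\varphi_0=1,\varphi_1,\dots$ be an orthonormal basis of $L^2(0,1)$, and put $\varphi_\alpha(U)=\prod_t\varphi_{\alpha_t}(U_t)$. Let $m(\alpha)$ be the last index with $\alpha_t\ne0$, with $m(0)=0$. Every adapted square integrable process on $\Omega^*$ has an orthogonal expansion $\sum_\alpha\varphi_\alpha(U)u^\alpha(\xi)$. Here $u^\alpha$ is adapted under $P$ and vanishes at the stages $t\le m(\alpha)$. Moreover,

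$$\mathbb E[\varphi_\alpha(U)h(\xi)|\mathcal F_t^*]=1_{\{t>m(\alpha)\}}\,\varphi_\alpha(U)\,\mathbb E_th.$$

The Hessian of $\ell$ and the fields on the segment from $\Theta^\downarrow_\varepsilon$ to $\Theta^\uparrow_\varepsilon$ depend only on $\xi$. For these fields, $L(\Theta)$ on $\Omega^*$ is thus an orthogonal sum of copies of $L^{(1)}(\Theta),\dots,L^{(T)}(\Theta)$, and each of them occurs. The segment condition holds on $\Omega^*$ exactly when it holds for all tail systems. Apply Theorem 3.4.

*Step 3: realization of couplings.* Let $Q,Q'\in\Gamma(P,\delta)$. Choose a bicausal coupling $\pi_0$ of $P$ and $Q$ with $\|\xi-\xi'\|_\infty<\delta$, and let $\pi$ be any bicausal coupling of $Q$ and $Q'$.

Split each $U_t$ into two independent uniform variables. Use the first to draw $\xi'_t$ from $\pi_0(\cdot|\xi_{\le t},\xi'_{<t})$, and the second to draw $\xi''_t$ from $\pi(\cdot|\xi'_{\le t},\xi''_{<t})$. By induction and bicausality, $(\xi,\xi')\sim\pi_0$ and $(\xi',\xi'')\sim\pi$. Given $\mathcal F^*_t$, the variables $\xi'_t$ and $\xi''_t$ have the laws $Q(\cdot|\xi'_{<t})$ and $Q'(\cdot|\xi''_{<t})$.

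It follows that composition with $\xi'$ embeds the spaces $\mathcal X^q$ for $Q$ isometrically into those for $\Omega^*$. This embedding commutes with conditional expectations, and hence with $H$, $H'$ and $\Phi$. The same holds for $\xi''$ and $Q'$.

*Step 4: $(*)$ implies existence in (iii).* Take $\rho_0$ from (3.6) on $\Omega^*$. We choose $\rho$ small compared with $\rho_0$, and then $\delta\le\rho$ sufficiently small. The process

$$z^0:=\overline w(\xi')-H(\overline w(\xi'),\xi')$$

comes from a policy under $Q$. As $\delta\to0$, both $\|z^0-\overline z\|_\infty$ and $\|\Phi(z^0,\xi')\|_\infty$ tend to zero, uniformly in $Q$.

The operators in $\mathcal A(z^0,\rho/2,\xi')$ formed under $Q$ are restrictions of operators covered by (3.6). They satisfy the same lower bound. Proposition 3.2, applied under $Q$, therefore gives a solution of $\Phi(z,\xi')=\eta$ in $\mathbf B(z^0,\rho/2)$ for every $\|\eta\|_\infty\le\delta$. For small $\delta$, its projection belongs to $S_Q(\eta)\cap\mathbf B(\overline w,\rho)$.

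*Step 5: the estimate and uniqueness.* Let $w\in S_Q(\eta)$ and $w'\in S_{Q'}(\eta')$ be arbitrary solutions in the balls $\mathbf B(\overline w,\rho)$. Transfer them to $\Omega^*$ by Step 3. The corresponding points $z,z'$ satisfy $\Phi(z,\xi')=\eta$ and $\Phi(z',\xi'')=\eta'$. For small $\rho$ and $\delta$ we have $\|z-\overline z\|_\infty\le\rho_0/2$. The point $z'$ need not be close to $\overline z$, because $\pi$ is arbitrary.

Since $\overline w$ is bounded and uniformly continuous, $|w_t-w'_t|\le3\rho+C_\rho|\xi'-\xi''|$ a.s. Taking conditional expectations and using $z=w+\eta-H(w,\xi')$, together with the same formula for $z'$, we get

$$|z_t-z'_t|\le C_1\rho+C_\rho'\,\mathbb E[\,|\xi'-\xi''|\,|\,\mathcal F_t^*],$$

where $C_1$ is independent of small $\rho$. Require $C_1\rho\le\rho_0/2$.

Let $\widetilde z_t(\omega)$ be the projection of $z_t'(\omega)$ onto the ball with center $z_t(\omega)$ and radius $\rho_0/2$. Then $\widetilde z\in\mathbf B(\overline z,\rho_0)$ and $\|z'-\widetilde z\|_q\le C\|\xi'-\xi''\|_q$. By (3.6) and (3.1),

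$$\begin{aligned}\|z-\widetilde z\|_q&\le C\|\eta-\Phi(\widetilde z,\xi')\|_q\\&\le C\|\eta-\eta'\|_q+C\|\Phi(z',\xi'')-\Phi(\widetilde z,\xi')\|_q\\&\le C'\big(\|\eta-\eta'\|_q+\|\xi'-\xi''\|_q\big).\end{aligned}$$

The last step uses that all arguments stay in a fixed bounded set, on which $\nabla_w\ell$ is Lipschitz. The constants do not depend on $q$, $Q$, $Q'$ or $\pi$. Since $\Pi$ is pointwise nonexpansive, (4.1) follows. Taking $Q'=Q$, $\eta'=\eta$ and the diagonal coupling gives uniqueness.

*Step 6: the atomless case.* Property (ii) with $t=1$ is the Aubin property of $S_P$. Conversely, assume this property and fix $t<T$.

As $P(\mathrm d\xi_t|\xi_{<t})$ is atomless, there is an $\mathcal F_{t+1}$-measurable uniform variable independent of $\mathcal F_t$. Its Rademacher functions $r_k$ take the values $\pm1$ and are conditionally orthonormal given $\mathcal F_t$. By Bessel's inequality, $\mathbb E_t[r_kh]\to0$ in $L^2$ for every $h\in L^2$.

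Let $u\in\mathcal X^2$ vanish at the stages $1,\dots,t$. At these stages, the components of $L(\Theta)(r_ku)$ tend to zero in $L^2$. At the later stages they equal $r_kL^{(t+1)}(\Theta)u$. Hence every lower bound for $L(\Theta)$ holds for $L^{(t+1)}(\Theta)$ as well. The segment condition passes to all tail systems, and (ii) follows. □

Condition (ii) can be tested with finite dimensional random matrices.

**Remark 4.2** Fix $\Theta$ on the segment and put $A^{T+1}:=-\nabla^2_{ww}\ell(\overline w,\xi)$. For $t=T,\dots,1$, define

$$\widehat A^t:=\mathbb E_tA^{t+1},\qquad\Lambda_t:=I-\Theta_t+\widehat A^t_{tt}\Theta_t,\qquad A^t:=\widehat A^t_{<t,<t}-\widehat A^t_{<t,t}\Theta_t\Lambda_t^{-1}\widehat A^t_{t,<t}.$$

This is backward Gaussian elimination for $L(\Theta)$. If $\Lambda_T,\dots,\Lambda_{t+1}$ have essentially bounded inverses, then $L^{(t)}(\Theta)$ is invertible exactly when $\Lambda_t$ has one. Thus (ii) holds if and only if, for some $\varepsilon>0$ and every $\Theta$ on the segment, all the $\Lambda_t$ have essentially bounded inverses.

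When $P$ has atoms, the later tail systems cannot be omitted.

**Example 4.3** Let $T=2$ and $P=\delta_0$. Minimize $\frac12\mathbb E(x_1^2+x_2^2)$ subject to the second-stage constraint $1+\xi_1-x_1\le0$. Under $P$, the point $(x_1,x_2,\lambda_2)=(1,0,1)$ is strongly regular by Corollary 3.6.

Let $Q$ make $\xi_1$ uniform on $[0,\gamma]$ and keep $\xi_2=0$, so that $\mathbf d_\infty(P,Q)=\gamma$. Feasibility requires $x_1\ge1+\gamma$, and complementarity then gives $\lambda_2=0$ a.s. This contradicts the stationarity condition $x_1=\mathbb E\lambda_2$. Thus $S_Q(0)$ is empty for every $\gamma>0$.

## 5. Conclusions

For multistage stochastic programs with smooth data, bounded random parameters and symmetric cone constraints, the Aubin property of the canonically perturbed KKT system in $L^\infty$ forces local uniqueness. It is equivalent to strong regularity and to the ordering of two sensitivity operators. At a continuous KKT policy, the same property for all tail systems characterizes the existence of a Lipschitz solution path in the measure and the canonical parameter. Unbounded distributions, multipliers outside $L^\infty$ and general $C^2$-cone reducible constraints are not covered here.
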